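\documentclass[pre,preprint]{revtex4-1}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\Peff}{\Phi_{\text{eff}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Limits of Agreement between Two Measures of Integrated Information in Spiking-Bursting Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The ``whole minus sum'' and ``decoder based'' versions of Integrated Information, $\Peff$ and $\Phi^*$, were observed by Kanakov, Gordleeva and Zaikin to behave alike in the spiking-bursting model of a neuron-astrocyte network. We study how far this agreement extends. For that model, with non-negative time correlation of bursts and arbitrary spatial correlations of spikes, we prove that $\Phi^*\ge\max\{0,\Peff\}$ on every bipartition. This lower bound is asymptotically attained for rare bursts, and it can fail once a single neuron skips some bursts. If the astrocytic component has exponentially many perfectly persistent states, each with its own table of spatially correlated patterns, the failure can be almost maximal. We construct such networks of $N$ binary neurons with $\Phi^*=0$ on one bipartition into equal halves and $\Peff=N-O(\sqrt{N\log N})$ bits on all bipartitions into equal halves. In a variant, the ``whole minus sum'' information at the minimum information bipartition is $wN+o(N)$, for any fixed $0<w<1/2$, while its ``decoder based'' counterpart is zero. Over all stationary binary processes, the supremum of $\Peff-\Phi^*$ for equal halves is $N-\Delta(N)$, where $\Delta(N)\to\infty$ and $\Delta(N)=O(\sqrt N)$.
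\end{abstract}

\maketitle

\section{Introduction}

Integrated information (II) \cite{tononi,balduzzi} expresses how much information a system carries as a whole beyond what is carried by its parts. Many empirical versions of II, computable from observed probability distributions, have been proposed \cite{tegmark,mediano}. The ``whole minus sum'' version $\Peff$ \cite{barrett} subtracts the time delayed mutual informations of the parts from that of the whole. The ``decoder based'' version $\Phi^*$ \cite{oizumi} subtracts instead the information recovered by a mismatched decoder \cite{merhav} which treats the parts as evolving separately.

The two versions coincide when the past state is uniformly distributed. When the parts are copies of each other, $\Phi^*=0$ and $\Peff\le0$ \cite{oizumi}. Inequalities among four II measures, including $\Phi^*$ but not $\Peff$, were derived in \cite{amari}, and six measures were compared by simulation of Gaussian networks in \cite{mediano}. In population coding, synergy is known to be distinct from the loss caused by ignoring correlations in decoding \cite{latham}. We are not aware of an earlier result showing how much $\Peff$ can exceed $\Phi^*$.

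The closest study \cite{kgz} compared the two measures in the spiking-bursting model, which was introduced in \cite{astro} to describe neurons under the common influence of astrocytes. There $\Peff$ was treated analytically, and $\Phi^*$ was computed numerically for six neurons with independent spikes. The measures were seen to converge as spiking increases, and $\Phi^*$ was seen to grow rapidly where $\Peff$ turns positive. Spatial patterns of bursting were suggested as a direction for extending the model.

The aim here is to find how far this agreement can be extended. Sections~\ref{sec_defs} and \ref{sec_model} fix the measures and the models. In Section~\ref{sec_bound} we prove $\Phi^*\ge\Peff$ for the model of \cite{kgz} with non-negatively correlated bursts, for any size, spiking table and bipartition. We also bound the difference from above, which proves the observed convergence, and show that the lower bound is asymptotically exact for rare bursts.

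In Section~\ref{sec_sep} we let the astrocytic component have exponentially many persistent states with spatially correlated patterns. Then $\Phi^*$ can vanish although $\Peff$ is close to its absolute maximum of $N$ bits. Values of II proportional to $N$ are known \cite{tegmark}; the new feature is that the decoder loses nothing. In Section~\ref{sec_max} we show that the excess of $\Peff$ over $\Phi^*$ for equal halves cannot stay within a constant of $N$. These two sections adapt the construction of Behrend \cite{behrend} and the arguments of Ruzsa and Szemer\'edi \cite{rs}.

\section{Definitions of the Compared Measures}\label{sec_defs}

Let $x=\xi(t)$ and $y=\xi(t+\tau)$ be two states of a stationary process with values in $\{0,1\}^N$. Logarithms are to base 2, $H$ is entropy, and $\E$ is the mean over the joint law $p(xy)$. For a set $C$ of neurons with complement $\bar C$, let $I_C$ be the mutual information between the restrictions $x_C$ and $y_C$. For the whole system we write $I_{xy}$. A bipartition $AB$ is called \emph{even} if $|A|=|B|$.

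The ``whole minus sum'' effective information is
\begin{equation}
\Peff(AB)=I_{xy}-I_A-I_B\le N .
\end{equation}
The corresponding II, denoted by $\Phi$, is the value of $\Peff$ at the minimum information bipartition, which minimizes
\begin{equation}\label{eq_mib}
\frac{\Peff(AB)}{\min\{H(x_A),H(x_B)\}} .
\end{equation}

With $q(y|x)=p(y_A|x_A)\,p(y_B|x_B)$, the ``decoder based'' information is
\begin{equation}\label{eq_star}
\Phi^*(AB)=I_{xy}-I^*,\qquad I^*=\sup_{\beta>0}\psi(\beta),\qquad
\psi(\beta)=\E\log\frac{q(y|x)^\beta}{\sum_{x'}p(x')\,q(y|x')^\beta}.
\end{equation}
We write a supremum because the maximum need not be attained. Values $\beta\le0$ give $\psi\le0$ and can be ignored. One has $0\le I^*\le I_{xy}$ \cite{oizumi}. Hence, if $\Phi^*$ vanishes on one bipartition, the ``decoder based'' II is zero under any positive normalization.

In terms of the ratio $r_A=p(x_Ay_A)/[p(x_A)p(y_A)]$ and the analogous $r_B$,
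\begin{equation}\label{eq_psi}
\psi(\beta)=\beta(I_A+I_B)-\sum_y p(y)\log\sum_x p(x)\,(r_Ar_B)^\beta .
\end{equation}
The quantity under study is
\begin{equation}\label{eq_diff}
\Peff-\Phi^*=I^*-I_A-I_B .
\end{equation}

\section{Spiking-Bursting Model and Its Multistate Extension}\label{sec_model}

Let a hidden (astrocytic) state $v$ be drawn from a finite set. Over the interval $\tau$ it is kept with probability $\rho\in[0,1]$ and is otherwise redrawn from the same law. Given the hidden states, the neuronal patterns at different times are independent, each drawn from a probability table attached to the current $v$. We call this the \emph{multistate model}.

The \emph{spiking-bursting model} of \cite{astro,kgz}, with non-negative correlation coefficient $\rho$, is the following case with two states. With probability $p_b\in(0,1)$ there is a burst, and the pattern is $\one=11\ldots1$. With probability $p_s=1-p_b$ the pattern is drawn from an arbitrary spiking table. Let $s_1$ and $s_A$ be the probabilities that this table assigns to $x=\one$ and to $x_A=\one$. As in \cite{kgz}, put $\epsilon=\rho p_b/p_s$, so that spiking at both times has probability $p_s^2(1+\epsilon)$.

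Let $\theta_A=p_b+p_ss_A$ be the probability of $x_A=\one$. Let $\sigma_A$ be the indicator of this event, standardized to mean 0 and variance 1 (put $\sigma_A=0$ if $\theta_A=1$). Then
\begin{equation}\label{eq_r}
r_A=1+\rho_A\,\sigma_A(x_A)\,\sigma_A(y_A),\qquad \rho_A=\epsilon\,\frac{1-\theta_A}{\theta_A}\ge0 .
\end{equation}
Indeed, both sides equal $1+\epsilon$ when neither $x_A$ nor $y_A$ is $\one$. The other values are then fixed, because both sides have mean 1 in each argument.

Put $\phi(z)=(1+z)\ln(1+z)-z$, so that $0\le\phi(z)\le z^2$ for $z\ge-1$. Averaging $\phi(r_A-1)$ over $p(x_A)p(y_A)$ gives a form of the mutual information found in \cite{kgz}:
\begin{equation}\label{eq_IA}
I_A\ln2=(1-\theta_A)^2\phi(\epsilon)+2\theta_A(1-\theta_A)\,\phi(-\rho_A)
+\theta_A^2\,\phi\!\left(\epsilon\,\frac{(1-\theta_A)^2}{\theta_A^2}\right).
\end{equation}
The same formula applies to the whole system.

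\section{Lower Bound on the ``Decoder Based'' Measure}\label{sec_bound}

The variables $x_A,y_A,y_B,x_B$ form a cycle of length four. The Bethe approximation to their joint entropy on this cycle is $2H(x)-I_A-I_B$, and $\Peff$ is exactly this approximation minus the true entropy $H(x,y)$. On a single cycle the Bethe approximation is governed by the leading eigenvalue of a transfer matrix \cite{weiss}; one-sided Bethe bounds are also known for attractive models \cite{ruozzi}. We combine the transfer matrix idea with matrix scaling \cite{sinkhorn}.

\begin{lemma}\label{lem_cycle}
Let $x=(x_A,x_B)$ and $y=(y_A,y_B)$ have the same law $p$ on a finite set. Let $K_A$, $K_B$ be symmetric positive semidefinite matrices with non-negative entries, such that $K(x,y)=K_A(x_A,y_A)K_B(x_B,y_B)$ is positive whenever $p(xy)>0$. Then
\begin{equation}\label{eq_cycle}
\E\log K(x,y)-\sum_y p(y)\log\sum_x p(x)K(x,y)\le I_A+I_B .
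\end{equation}
\end{lemma}

\emph{Proof.} If $p(x)>0$, then row $x$ of the positive semidefinite matrix $K$ is non-zero, so $K(x,x)>0$. Therefore the functions $f\ge0$ which vanish outside the support of $p$ and satisfy $\sum_{xy}f(x)K(x,y)f(y)=1$ form a compact set. Choose one that maximizes $\E\log f(x)$. It is positive on the support of $p$, and the Lagrange condition reads $f(x)\sum_yK(x,y)f(y)=p(x)$. Thus $Q(xy)=f(x)K(x,y)f(y)$ is a law with both marginals $p$, and
\[
\sum_x p(x)K(x,y)=\sum_x Q(x|y)\,\frac{p(x)p(y)}{f(x)f(y)} .
\]
By Jensen's inequality, the left side of \eqref{eq_cycle} is at most $\Lambda+2H(x)$, where
\[
\Lambda=\E\log K(x,y)+2\,\E\log f(x).
\]

Regard $f(x_A,x_B)$ as a matrix and put $W=K_A\,fK_Bf^{\mathsf T}$. Its trace is $\sum_{xy}Q(xy)=1$. As a product of the positive semidefinite matrices $K_A$ and $fK_Bf^{\mathsf T}$, it has non-negative eigenvalues. Its spectral radius is therefore at most 1.

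Consider the Markov chain which starts from $p(x_A)$ and makes $M$ rounds
\[
x_A\to y_A\to y_B\to x_B\to x_A ,
\]
using the conditional laws of $p(xy)$ for these four pairs. Each consecutive pair of states has its true joint law. The entropy of a path is therefore $H(x_A)+M[2H(x)-I_A-I_B]$. Weight a path by the product of the entries of $K_A$, $f$, $K_B$, $f^{\mathsf T}$ along it. The mean logarithm of the weight is $M\Lambda$. The logarithm of the total weight is at least the entropy plus the mean logarithm of the weight (Gibbs' inequality), so
\[
\log\sum_{ij}(W^M)_{ij}\ge M\,[\Lambda+2H(x)-I_A-I_B].
\]
Dividing by $M$ and letting $M\to\infty$ gives $\Lambda+2H(x)\le I_A+I_B$. \hfill$\square$

\begin{theorem}\label{thm_bound}
In the spiking-bursting model with $\rho\ge0$ and any spiking table, every bipartition satisfies
\begin{equation}\label{eq_bound}
\max\{0,\Peff\}\le\Phi^*\le\Peff+\log(1+\rho_A\rho_B\kappa^2),
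\qquad \kappa=\E\,\sigma_A(x_A)\sigma_B(x_B).
\end{equation}
\end{theorem}

\emph{Proof.} By \eqref{eq_r}, the matrix with entries $r_A^\beta$ is obtained by repeating rows and columns of a symmetric $2\times2$ matrix. The diagonal entries of the latter are at least 1, and the others lie in $[0,1]$. So $r_A^\beta$ is positive semidefinite for every $\beta>0$, and likewise $r_B^\beta$. Lemma~\ref{lem_cycle} gives $I^*\le I_A+I_B$, which is the lower bound.

For the upper bound, \eqref{eq_r} gives $\sum_{xy}p(x)p(y)r_Ar_B=1+\rho_A\rho_B\kappa^2$. Jensen's inequality in \eqref{eq_psi} then yields $\psi(1)\ge I_A+I_B-\log(1+\rho_A\rho_B\kappa^2)$. \hfill$\square$

The comparison in \cite{kgz} concerns identical, independently spiking neurons and an even bipartition, so that $s_A=s_B=\sqrt{s_1}$. Put $\delta=1-\sqrt{s_1}$. Then $\kappa=p_b\delta/\theta_A\le\delta$ and $\rho_A=\rho_B=\rho\kappa$, whence
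\begin{equation}\label{eq_conv}
0\le\Phi^*-\Peff\le\log(1+\rho^2\delta^4).
\end{equation}
For fixed $p_b$ and $\rho>0$, Eq.~\eqref{eq_IA} gives $\Peff\ln2=2p_s^2\phi(\epsilon)\delta^2+O(\delta^3)$. Thus $\Phi^*/\Peff=1+O(\delta^2)$ as $s_1\to1$, which proves the convergence observed in \cite{kgz}.

The rapid growth of $\Phi^*$ at the sign change becomes an exact corner when bursts are rare. The following is derived in Appendix~\ref{app_rare}.

\begin{theorem}\label{thm_rare}
Fix $0<\rho\le1$ and $1<\gamma<2$. Let $s_A=s_B=\sqrt{s_1}$ and $s_1=p_b^\gamma$. As $p_b\to0$,
\[
\frac{\Peff}{I_{xy}}\to3-2\gamma,\qquad \frac{\Phi^*}{I_{xy}}\to\max\{0,\,3-2\gamma\}.
\]
\end{theorem}

So the lower bound in \eqref{eq_bound} is asymptotically attained at every value of $\Peff/I_{xy}$ in $(-1,1)$. Lemma~\ref{lem_cycle} also gives $\Phi^*\ge\Peff$ for non-degenerate stationary Gaussian processes in which each part has a symmetric positive semidefinite lagged covariance matrix (Appendix~\ref{app_gauss}).

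The inequality depends on bursts being complete. Take $N=3$, $p_b=1/2$ and $\rho=1$. Let a burst produce $111$ or $101$, and let spiking produce $001$ or $100$, with equal probabilities. Let $A$ consist of the first two neurons. Then $r_A=1$ if either argument is $10$; otherwise $r_A=2$ for equal arguments and $r_A=0$ for different ones. Also $r_B(0,0)=2$, $r_B(0,1)=2/3$ and $r_B(1,1)=10/9$.

These values give $\sum_xp(x)r_Ar_B=1$ for each $y$. Hence $\psi(1)=I_A+I_B$, and $\psi'(1)$ is the mean of $\log(r_Ar_B)$ under $p(xy)$ minus its mean under the law $p(x)p(y)r_Ar_B$. The two laws agree on $(x_B,y_B)$, while they give the event $r_A=2$ the probabilities $1/4$ and $5/18$. So $\psi'(1)=-1/36\ne0$, and therefore $\Phi^*<\Peff$.

\section{Separation of the Measures in the Multistate Model}\label{sec_sep}

We now show that this failure can reach the scale of the whole system. Write $N=2n$ and $L=\sqrt{N\log N}$.

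\begin{theorem}\label{thm_sep}
\textup{(a)} For all large even $N$ there is a multistate model with $\rho=1$ such that $\Phi^*=0$ on one even bipartition, while $\Peff\ge N-O(L)$ on every even bipartition.

\textup{(b)} Fix $0<w<1/2$. For all large even $N$ there is a multistate model with $\rho=1$ such that $\Phi^*=0$ on one even bipartition, while the ``whole minus sum'' II, with \eqref{eq_mib} minimized over all bipartitions, is $\Phi=wN+O(L)$.
\end{theorem}

One construction serves for both parts, with $w=1$ in part (a). We describe it with abstract symbols and assign binary words to them afterwards.

\subsection{Construction}

Put
\begin{equation}\label{eq_par}
\ell=\lceil\log n\rceil,\quad T=2^\ell,\quad k=\left\lceil\sqrt{n/\log n}\,\right\rceil,\quad
m=2^{\lfloor(n-\ell)/k\rfloor-1},\quad h=\frac{m}{2T}.
\end{equation}
The squared Euclidean norm takes at most $kh^2$ values on $\{0,\dots,h-1\}^k$. As in \cite{behrend}, some sphere centered at the origin therefore contains a set $D$ of at least $h^{k-2}/k$ of these points. This gives $\log|D|=n-O(L)$.

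Each half of the system, $A$ or $B$, has an alphabet of $2^n$ symbols. It consists of
\[
\Sigma=\{1,\dots,T\}\times\mathbb Z_m^k,\qquad 2^{n-2k}\le|\Sigma|\le2^{n-k},
\]
and a set $\Sigma'$ of $2^n-|\Sigma|$ further symbols, divided into blocks of size $T$. The hidden state belongs to one of two modes.

\emph{Mode 1} has probability $w$. Here $v=(u,d)$ is uniform on $\mathbb Z_m^k\times D$. At each time a tag $j$ is drawn uniformly from $\{1,\dots,T\}$, and
\begin{equation}\label{eq_pattern}
x_A=(j,\;u-jd),\qquad x_B=(j,\;u+jd).
\end{equation}

\emph{Mode 2} has probability $1-w$. Here $v$ is a uniformly chosen pair of blocks, one for each half. At each time $x_A$ and $x_B$ are drawn independently and uniformly from their blocks. The purpose of this mode is to keep the minimum of \eqref{eq_mib} away from very unequal bipartitions.

For distinct integers $\alpha,\alpha'\in[-T,T]$, the coordinates of $|\alpha-\alpha'|d$ lie in $[0,m)$. Consequently,
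\begin{equation}\label{eq_two}
u+\alpha d\ \text{ and }\ u+\alpha'd\ \text{ together determine }(u,d).
\end{equation}
In particular, the pattern $x$ determines $v$ in both modes. Since $x$ and $y$ are independent given $v$, we have $I_{xy}=H(v)$. Conditionally on either mode, this information is $N-O(L)$.

\subsection{The decoder loses nothing}

\begin{lemma}\label{lem_rigid}
Let $p(x)>0$ and $p(y)>0$. For the bipartition $AB$, one has $q(y|x)>0$ if and only if $x$ and $y$ correspond to the same hidden state.
\end{lemma}

\emph{Proof.} The condition $q(y|x)>0$ means that $p(x_Ay_A)>0$ and $p(x_By_B)>0$. It is symmetric in $x$ and $y$, and it holds when the hidden states agree. Conversely, it forces $x$ and $y$ into the same mode, and in mode 2 into the same pair of blocks.

In mode 1, let $x$ have parameters $(j,u,d)$ and $y$ have parameters $(j',u',d')$, with $j\ge j'$. If $j=j'$, the condition gives $x=y$. If $j>j'$, it provides $d_1,d_2\in D$ such that, modulo $m$,
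\[
(u'-j'd')-(u-jd)=(j-j')d_1,\qquad (u+jd)-(u'+j'd')=(j-j')d_2 .
\]
Adding these gives
\[
2jd=2j'd'+(j-j')d_1+(j-j')d_2 .
\]
Both sides have coordinates in $[0,m)$, so the equality holds over the integers. It expresses $d$ as a convex combination, with positive weights, of three points on the same sphere as $d$. By strict convexity $d=d'=d_1=d_2$, and then $u=u'$. \hfill$\square$

As $\beta\to0$ from above, $q^\beta$ tends to the indicator of $q>0$. By Lemma~\ref{lem_rigid}, the denominator in \eqref{eq_star} tends to the probability of the hidden state of $y$. Hence $\psi(\beta)\to H(v)=I_{xy}$, and
\[
\Phi^*(AB)=0 .
\]

\subsection{Effective information on all bipartitions}

A \emph{labeling} assigns to the symbols of each half the binary words of length $n$, bijectively. It does not affect $\Phi^*(AB)$. Write $z=(x_A,y_A,x_B,y_B)$. For a set $C$ of neurons put
\[
z_C=(x_C,y_C),\qquad a=|C\cap A|,\qquad b=|C\cap B| .
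\]
Let $F$ be the event that $x_A\ne y_A$ and $x_B\ne y_B$. In either mode it has probability at least $1-2/n$. Let $G_i(C)$ be the entropy of $z_C$ in mode $i$, conditioned on $F$.

\begin{lemma}\label{lem_label}
There is a labeling for which, uniformly in $C$ as $n\to\infty$:

\textup{(i)} $G_1(C)\ge2\min\{|C|,n\}-O(L)$ and $G_2(C)\ge\min\{2a,n\}+\min\{2b,n\}-O(1)$;

\textup{(ii)} $G_1(C),G_2(C)\ge2|C|-o(1)$ if $|C|\le n/100$;

\textup{(iii)} $H(z_C|z_{\bar C})=o(1)\,|C|$ if $1\le|C|\le n/100$.
\end{lemma}

The proof is given in Appendix~\ref{app_label}. Fix such a labeling and let $1\le|C|\le n$. Conditionally on mode $i$ we have $I_C\le2|C|-(1-2/n)G_i(C)$, and likewise for $\bar C$. The effective information in mode $i$ is thus at least $G_i(C)+G_i(\bar C)-N-O(L)$. By (i), this is at least $2|C|-O(L)$ in mode 1 and at least $2e(C)-O(L)$ in mode 2, where
\[
e(C)=\min\{a,n-a\}+\min\{b,n-b\}.
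\]
Conditioning on the mode changes any mutual information by at most one bit. Therefore
\begin{equation}\label{eq_all}
\Peff(C\bar C)\ge2w|C|+2(1-w)\,e(C)-O(L).
\end{equation}
Taking $w=1$ and $|C|=n$ proves part (a).

For part (b), small sets need a finer estimate. Let $1\le|C|\le n/100$. Stationarity gives the identity
\[
\Peff(C\bar C)=2H(x_C|x_{\bar C})-H(z_C|z_{\bar C})-I_C .
\]
In mode 2 the pattern has entropy $2\log|\Sigma'|=N-o(1)$. Conditioning on the mode thus gives $H(x_C|x_{\bar C})\ge(1-w)(|C|-o(1))$. By (ii),
\[
I_C\le2|C|-(1-2/n)\min_iG_i(C)=o(1)\,|C| .
\]
Together with (iii), this yields
\begin{equation}\label{eq_small}
\Peff(C\bar C)\ge[2(1-w)-o(1)]\,|C| .
\end{equation}

In mode 2 the halves are independent processes, so $\Peff(AB)\le wN+3$. Also $H(x_A),H(x_B)\ge n-2k$. The ratio \eqref{eq_mib} at $AB$ is therefore at most $2w+O(L/N)$. Now let $C\bar C$, with $|C|\le n$, be any minimum information bipartition. Its denominator in \eqref{eq_mib} is at most $|C|$, so
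\begin{equation}\label{eq_up}
\Peff(C\bar C)\le[2w+O(L/N)]\,|C| .
\end{equation}
Since $w<1/2$, comparison with \eqref{eq_small} forces $|C|>n/100$ for large $n$. Comparison with \eqref{eq_all} forces $e(C)=O(L)$. Each of $a$, $b$ is then within $O(L)$ of 0 or of $n$, and they are not both near 0. Hence $|C|=n-O(L)$, and \eqref{eq_all}, \eqref{eq_up} give $\Phi=wN+O(L)$. This completes the proof of Theorem~\ref{thm_sep}.

\section{Largest Excess of the ``Whole Minus Sum'' Measure}\label{sec_max}

For even $N$ define
\[
\Delta(N)=N-\sup\,[\Peff(AB)-\Phi^*(AB)],
\]
where the supremum is over all stationary processes on $N$ bits and all even bipartitions.

\begin{theorem}\label{thm_max}
$\Delta(N)=O(\sqrt N)$, and $\Delta(N)\to\infty$ as $N\to\infty$.
\end{theorem}

For the first statement, use mode 1 alone, with $\ell=1$ and $k=\lceil\sqrt n\,\rceil$ in \eqref{eq_par}. Then $T=2$ and $\log|D|=n-O(\sqrt n)$. Instead of redrawing the tag, let it alternate between 1 and 2 from a random initial value, and take $\tau=1$. The process is stationary, with $I_{xy}=H(x)=N-O(\sqrt N)$.

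The vector $d$ is independent of $x_A$ and is determined by $(x_A,y_A)$. So $H(y_A|x_A)=\log|D|$ and $I_A=O(\sqrt N)$, and likewise for $B$. If $q(y|x)>0$ for two possible patterns, then their tags differ, and the proof of Lemma~\ref{lem_rigid} shows that their hidden states agree. Thus $x$ is the true predecessor of $y$. It follows that $\psi(\beta)=H(x)$ for every $\beta>0$, so $\Phi^*=0$ and $\Peff=N-O(\sqrt N)$.

The second statement is proved in Appendix~\ref{app_reg}. If $\Delta(N)$ stayed bounded, the laws of $x$, of $(x_A,y_A)$ and of $(x_B,y_B)$ would all be within a bounded divergence of uniform. The regularity lemma then produces many false past states which the decoder ranks at least as high as the true one.

\section{Discussion}

In the spiking-bursting model with $\rho\ge0$, a positive value of $\Peff$ guarantees at least the same amount of ``decoder based'' information. Every sufficient condition for positive $\Peff$, including those studied in \cite{kgz}, therefore carries over to $\Phi^*$. The reason lies in the parts taken separately: all positive entrywise powers of $r_A$ and $r_B$ are positive semidefinite.

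Time reversibility and positive time correlation do not replace this property. In Theorem~\ref{thm_sep} the two patterns are independent and identically distributed given the hidden state. The process is therefore reversible, and every observable has non-negative autocorrelation. In part (a), each half carries only $O(L)$ bits about its own past. Nevertheless, the constraints from the two halves, combined with the list of possible patterns, identify a hidden state of almost $N$ bits.

These examples are extremal constructions and are not proposed as biological models. Their exponential number of hidden states is unavoidable, since $\Peff\le H(v)$. They use spatially correlated tables and $\rho=1$, and we claim nothing for a fixed $\rho<1$ or a fixed level of added noise. We have not determined the exact order of $\Delta(N)$, nor whether the constant $1/2$ in Theorem~\ref{thm_sep}(b) can be raised.

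\appendix

\section{Derivation of the rare burst limit}\label{app_rare}

We have $\epsilon\sim\rho p_b$. Suppose that $\theta_A\sim p_b^\alpha$ with $1/2<\alpha\le1$. The first two terms of \eqref{eq_IA} are $O(p_b)$, because $\phi(z)\le z^2$. In the third term the argument of $\phi$ is asymptotic to $\rho p_b^{1-2\alpha}\to\infty$. Hence
\[
I_A\sim(2\alpha-1)\,\rho\,p_b\log(1/p_b).
\]
The whole system has $\alpha=1$, and each part has $\alpha=\gamma/2$. So $(I_A+I_B)/I_{xy}\to2\gamma-2$, which is the first limit in Theorem~\ref{thm_rare}.

Take $\beta=\min\{1,\,1/(2\gamma-2)\}$. Under $p(x)p(y)$, the means of $r_A^\beta$ and $r_B^\beta$ are at most 1. Jensen's inequality in \eqref{eq_psi} therefore gives
\[
\psi(\beta)\ge\beta(I_A+I_B)-\log(1+U),\qquad
U=\sum_{xy}p(x)p(y)\,|r_A^\beta-1|\,|r_B^\beta-1| .
\]
Let $g_A(x)=1/\theta_A$ if $x_A=\one$ and $g_A(x)=1$ otherwise, and define $g_B$ likewise. By \eqref{eq_r},
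\[
|r_A^\beta-1|\le|r_A-1|\le\epsilon\,g_A(x)g_A(y).
\]
Moreover $\sum_{x\ne\one}p(x)g_A(x)g_B(x)\le3$, while the term $x=\one$ is $O(p_b^{1-\gamma})$. The pairs $(x,y)\ne(\one,\one)$ thus contribute $O(p_b^{3-\gamma})$ to $U$. At $(\one,\one)$ we have $1\le r_A=r_B=O(p_b^{1-\gamma})$, so this pair contributes $O(p_b^{2-2\beta(\gamma-1)})$. Both contributions are $O(p_b)=o(I_{xy})$.

It follows that $\liminf I^*/I_{xy}\ge\min\{2\gamma-2,1\}$. Theorem~\ref{thm_bound} gives $I^*\le\min\{I_A+I_B,I_{xy}\}$, and the second limit follows.

\section{Extending the lower bound to Gaussian processes}\label{app_gauss}

Let $(x,y)$ be a non-degenerate centered Gaussian vector with equal laws of $x$ and $y$. Assume that $\mathrm{Cov}(x_A,y_A)$ and $\mathrm{Cov}(x_B,y_B)$ are symmetric and positive semidefinite. A linear change of variables within $A$ makes the covariance of $x_A$ the identity and the lagged covariance diagonal, with entries $0\le c_i<1$. Then
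\[
r_A^\beta=g(x_A)\,g(y_A)\exp\left(\beta\sum_{i\in A}\frac{c_i\,x_iy_i}{1-c_i^2}\right)
\]
for a positive function $g$. Expanding the exponential shows that this kernel is positive semidefinite. The same holds for $B$.

Round all coordinates toward zero onto a finite grid containing zero, and denote the results by $[x]$, $[y]$. Apply Lemma~\ref{lem_cycle} to these variables, with the kernels $r_A^\beta$, $r_B^\beta$ restricted to the grid. Factors depending only on $[y]$ cancel, and rounding does not increase $I_A$ or $I_B$. With $x'$ an independent copy of $x$, we obtain
\[
\E\log q([y]\,|\,[x])^\beta+\E\left[-\log\E_{x'}\,q([y]\,|\,[x'])^\beta\right]\le I_A+I_B .
\]
Now refine and enlarge the grid. The first term converges by dominated convergence, since $\log q$ is quadratic. Since $q$ is bounded and continuous, the second integrand converges pointwise and is bounded below. Fatou's lemma gives $\psi(\beta)\le I_A+I_B$, that is, $\Phi^*\ge\Peff$.

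\section{Choosing the binary labels}\label{app_label}

We prove Lemma~\ref{lem_label} by taking independent uniformly random bijections for the two halves.

In mode $i$, conditioned on $F$, the quadruple of symbols $z$ is uniform on a set $Z_i$ with $|Z_i|\le T^22^N$. Each of its symbols is uniform on $\Sigma$ (for $i=1$) or on $\Sigma'$ (for $i=2$). Given $z,z'\in Z_1\cup Z_2$, call a symbol of $z'$ \emph{fresh} if it differs from both symbols of $z$ in the same half.

Reveal the labels of $z$ first, and then those of the fresh symbols one at a time. Each of the latter is uniform on at least $2^n-3$ words. It matches a given word in $a$ given positions with probability at most $(1+o(1))2^{-a}$. For large $n$, it lies within Hamming distance $n/100$ of a given word with probability at most $2^{-0.9n}$, since the binary entropy of $0.01$ is below $0.09$.

\emph{Mean entropies.} Let $z,z'$ be independent and uniform on $Z_i$. Let $\pi_i$ be the probability, taken also over the labeling, that $z_C=z'_C$. Entropy is at least minus the logarithm of the collision probability. By Jensen's inequality, the mean of $G_i(C)$ over labelings is therefore at least $-\log\pi_i$.

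In mode 1, some symbol of $z'$ fails to be fresh with probability at most $8/|\Sigma|$. If exactly one fails, each half still has a fresh symbol. If two or more fail, then $z$ and $z'$ have the same hidden state by \eqref{eq_two}. Hence
\[
\pi_1\le(1+o(1))\left(2^{-2|C|}+\frac{8\cdot2^{-|C|}}{|\Sigma|}\right)+\frac1{m^k|D|}.
\]
In mode 2 the halves are independent, and similarly
\[
\pi_2\le(1+o(1))\left(2^{-2a}+\frac4{|\Sigma'|}\right)\left(2^{-2b}+\frac4{|\Sigma'|}\right).
\]
We have $|\Sigma|=2^{n-O(L)}$, $m^k|D|=2^{N-O(L)}$ and $|\Sigma'|\sim2^n$. So (i) and (ii) hold for the means.

\emph{Concentration.} Exchanging two labels in one half alters $z_C$ with probability at most $4/|\Sigma|$. By Fano's inequality it changes $G_i(C)$ by $O(n/|\Sigma|)$. Revealing the labels one by one thus defines a martingale with $2^{n+1}$ increments, each $O(n/|\Sigma|)$. Azuma's inequality \cite{mcdiarmid} bounds the probability of a deviation $\lambda$ after $M$ increments of size at most $c$ by $2\exp[-\lambda^2/(2Mc^2)]$. For $\lambda=1/n$ this is $\exp(-2^{n-o(n)})$. A union bound over the $2^{N+1}$ choices of $(i,C)$ shows that (i) and (ii) hold with probability $1-o(1)$.

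\emph{Recovery of erased bits.} Call $z$ and $z'$ \emph{close} if each of the four pairs of corresponding labels differs in at most $n/100$ bits. Fix $z\in Z_1\cup Z_2$. Every other $z'\in Z_1\cup Z_2$ falls under one of three cases.
\begin{itemize}
\item It has at least three fresh symbols. There are at most $2T^22^{2n}$ such quadruples, each close to $z$ with probability at most $2^{-2.7n}$.
\item It has the same hidden state as $z$. There are at most $T^4$ such quadruples. Each differs from $z$ in some position, so it is close with probability at most $2^{-0.9n}$.
\item Neither of the above holds. By \eqref{eq_two}, both quadruples are then in mode 2, and they share the block in exactly one half. There are at most $2T^32^n$ such quadruples. Each has two fresh symbols, so it is close with probability at most $2^{-1.8n}$.
\end{itemize}
Since $T<2n$, the probability that $z$ has a close neighbor is $o(1)$, uniformly in $z$. By Markov's inequality, for at least half of the labelings the quadruple produced by the process satisfies $F$ and has no close neighbor with probability $1-o(1)$.

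For such a labeling and any $|C|\le n/100$, the bits $z_{\bar C}$ determine $z_C$ with error probability $o(1)$. Since $z_C$ consists of $2|C|$ bits, Fano's inequality gives (iii). Hence some labeling satisfies (i), (ii) and (iii) together.

\section{Proof that $\Delta(N)$ tends to infinity}\label{app_reg}

We use the bipartite form of Szemer\'edi's regularity lemma \cite{szemeredi}. For every $\eta>0$ there is an $R$ with the following property. For any finite sets $\mathcal A$, $\mathcal B$ and any $\Omega\subset\mathcal A\times\mathcal B$, each of the two sets can be partitioned into at most $R$ cells so that the irregular pairs of cells cover at most a fraction $\eta$ of $\mathcal A\times\mathcal B$. A pair of cells is regular if, whenever $S$ and $S'$ are subsets containing at least a fraction $\eta$ of the respective cells, the density of $\Omega$ in $S\times S'$ is within $\eta$ of its density in the pair.

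Fix $\Delta>0$ and suppose that $\Peff-\Phi^*>N-\Delta$ for some process and even bipartition. We show that $N$ is bounded in terms of $\Delta$. By \eqref{eq_diff} and $I^*\le H(x)$,
\begin{equation}\label{eq_def}
I^*>N-\Delta,\qquad [N-H(x)]+I_A+I_B<\Delta .
\end{equation}
The Kullback-Leibler divergence of the law of $x$ from the uniform law is $N-H(x)<\Delta$. For $(x_A,y_A)$ it is $2[n-H(x_A)]+I_A<2\Delta$, and likewise for $(x_B,y_B)$.

If an event has probability $P$ and uniform measure $\mu$, the divergence is at least $P\log(1/\mu)-1$. Define $\eta$ by $\log[1/(4\eta)]=8(2\Delta+1)$. Then an event concerning one of these three pairs has probability at most $1/8$ whenever its uniform measure is at most $4\eta$.

Apply the regularity lemma to $\Omega=\{x:\ p(x)\ge2^{-N}/8\}\subset\{0,1\}^n\times\{0,1\}^n$. Call a pair of cells \emph{good} if it is regular, has density at least $2\eta$, and contains at least $\eta2^N/R^2$ points. The points of $\Omega$ outside good pairs have uniform measure at most $\eta+2\eta+\eta=4\eta$.

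Given $(x_A,y_A)$, let $S$ be the set of those $x'_A$ in the cell of $x_A$ for which $p(y_A|x'_A)\ge p(y_A|x_A)$. Conditional probabilities given impossible states are set to zero. Define $S'$ in the same way for $B$. For fixed $y_A$, at most a fraction $\eta$ of the points $x_A$ of a cell have $S$ smaller than a fraction $\eta$ of that cell. Indeed, the set $S$ of the lowest ranked such point contains all of them.

Consequently each of the following four events has probability at most $1/8$:
\begin{itemize}
\item $x\notin\Omega$;
\item $x\in\Omega$, but its pair of cells is not good;
\item $S$ is smaller than a fraction $\eta$ of its cell;
\item $S'$ is smaller than a fraction $\eta$ of its cell.
\end{itemize}
If none occurs, then $\Omega\cap(S\times S')$ has at least $\eta^42^N/R^2$ points, and hence probability at least $c=\eta^4/(8R^2)$. Every $x'$ in this set has $q(y|x')\ge q(y|x)$. The logarithm in \eqref{eq_star} is then at most $\log(1/c)$, for every $\beta>0$.

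In all cases that logarithm is at most $\log[1/p(x)]$, as one sees by keeping only the term $x'=x$. Let $P\le1/2$ be the probability that at least one of the four events occurs. Since $\E[1/p(x)]\le2^N$, Jensen's inequality bounds the contribution of this case by $P\log(2^N/P)\le N/2+1$. Therefore
\[
I^*\le\log(1/c)+N/2+1 .
\]
Together with \eqref{eq_def}, this gives $N<2\Delta+2\log(1/c)+2$. The right side depends only on $\Delta$, which completes the proof of Theorem~\ref{thm_max}.

\end{document}
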